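# Does Limited Voting Need Party Lists?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Limited Voting (LV), each voter names exactly $l$ candidates and the $k$ most named are elected. Venema-Los, Christoff and Grossi determined how diverse the result is when voters form disjoint parties and follow a common "broadcasting" order. We remove the party-list assumption. On every approval profile, a suitably chosen order secures a fraction $1/l$ of the optimal Chamberlin–Courant (CC) score and a fraction $H_l/\max\{l,H_k\}$ of the optimal PAV score, where $H_j$ is the $j$-th harmonic number. Both fractions are best possible. When approval voting (AV) has a unique winner, a suitable order makes LV at least as diverse as AV provided that a parameter we call the overlap is at most $l$. For $2\le l<k$, this fails at overlap $l+1$. An order securing $(1-1/(l+1)!)/l$ of the optimal CC score can be found in polynomial time, whereas for fixed $l\ge2$ it is NP-hard to approximate the best order within any constant above $1/l$.

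## 1 Introduction

Limited Voting elects $k$ candidates from ballots of a fixed size $l\le k$. The limit is meant to stop a large group from taking every seat. Venema-Los, Christoff and Grossi [12] quantified this effect in *broadcasted party-list elections*, where any two approval sets are equal or disjoint and each voter picks her first $l$ approved candidates in a common order.

Their Theorem 1 computes the improvement of LV over AV from the fact that LV represents $n_1+\dots+n_{\lceil k/l\rceil}$ voters, where $n_1\ge n_2\ge\cdots$ are the parties' numbers of voters. Their Theorem 5 deduces that LV represents at least a fraction $\lceil k/l\rceil/k$ of the largest possible number. For unrestricted elections their guarantee is $0$. This paper asks how much of the positive result depends on party lists.

**Motivation.** Two things go wrong once approval sets may overlap.

**Example 1.** Let $k=3$ and $l=2$. Three parties have two candidates and ten voters each. There are three more candidates, and each pair of them is approved by six further voters. These three win with twelve votes each and represent 18 voters. This is fewer than the 20 voters of two parties, and less than $\lceil k/l\rceil/k=2/3$ of the optimum, which is 32.

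**Example 2.** Each of $n\ge k$ voters approves $l$ private candidates and one common candidate $c$. If $c$ is last in the order, LV represents at most $k$ voters. If $c$ is first and $n\ge 2$, it represents all $n$.

So the constants have to change, and no positive CC-guarantee holds for all orders at once. On party lists, all orders give the same outcome up to renaming candidates. The natural extension therefore asks what a well-chosen order achieves on an arbitrary profile.

**Contribution.** Call an election *full* if every voter approves at least $l$ candidates.

- We extend the count $n_1+\dots+n_{\lceil k/l\rceil}$ to a sharp lower bound for all full elections, with arbitrary profiles and ballots (Theorem 1). The expression is unchanged when $l$ divides $k$.
- When AV has a unique winner, we find an order under which LV is at least as diverse as AV, provided the overlap is at most $l$. Party-list and laminar profiles have overlap 1. For larger overlap we secure the ratio $\max\{1/l,l/k\}$, which is optimal except possibly when $l^2<k<l^2+l$ (Theorems 3 and 4).
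- With the best order, the CC-guarantee over all profiles is exactly $1/l$ (Theorem 5). When $l$ divides $k$, dropping party lists thus costs nothing.
- One order attains the optimal guarantee for all concave Thiele scores simultaneously (Theorem 6). We also determine the PAV-guarantee on full broadcasted party-list elections, which [12, Section 5] left open (Theorem 7).
- We give nearly matching bounds on the approximability of the best order (Theorems 9 and 10).
- We show that full elections satisfying a stability condition have CC-guarantee exactly $1/(l+1)$, whether or not an order is broadcast (Theorem 11).

## 2 Related work

The closest work is [12], whose model and measures we use. Its appendix treats laminar profiles [10] with orders that put popular candidates first. In particular, it shows that LV is then at least as diverse as AV if the election is full and both rules have unique winners. Profiles close to party lists are studied by simulation in [12] and [11]. We know of no earlier positive diversity guarantee for LV on arbitrary approval profiles.

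Janson [7] computes the vote shares that secure a given number of seats for a group under LV, continuing work that goes back to Dodgson. Lee [9] studies how ballot limits constrain strategic voters. Lackner and Skowron [8] introduced the CC-guarantee and showed that it is $1/k$ for AV.

A central role below is played by the rule $l$-CC, which counts up to $l$ approved winners per voter. In [12] it is contrasted with LV, because it sees all approvals before applying the limit. Lemma 2 shows that a broadcasting order can make LV select only $l$-CC winners.

Maximizing the $l$-CC score is the multi-coverage problem of Barman et al. [3]. Theorem 9 uses their method, pipage rounding [1] followed by a comparison with Poisson variables, against a different benchmark. The greedy argument in Theorem 11 adapts the one Aziz et al. [2] use for justified representation.

## 3 Preliminaries

A *frame* $F=(N,C,k,l,A)$ consists of voters $N$, candidates $C$, integers $1\le l\le k\le|C|$, and approval sets $A_i\subseteq C$, not all empty. An *election* adds ballots $L_i$ of size $l$, with $L_i\subseteq A_i$ if $|A_i|\ge l$ and $A_i\subset L_i$ otherwise. We write $N(c)$ for the set of supporters of $c$, and $N(S)=\bigcup_{c\in S}N(c)$.

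A *committee* is a set of $k$ candidates. Let $s_{LV}(c)$ be the number of ballots containing $c$, and let $s_{AV}(c)=|N(c)|$. Both scores extend to committees by summation. The sets $LV(E)$ and $AV(E)$ contain the committees maximizing them. A rule is *resolute* on $E$ if it selects one committee.

A *Thiele function* is a nondecreasing concave function $w$ on the nonnegative integers with $w(0)=0$ and $w(1)=1$. Put
$$s_w(W)=\sum_{i\in N}w(|A_i\cap W|),\qquad \mathrm{OPT}_w=\max_{|W|=k}s_w(W).$$
The choice $w(d)=\min\{1,d\}$ gives $s_{CC}(W)=|N(W)|$, the number of *represented* voters. The choice $w(d)=H_d=\sum_{j\le d}1/j$ gives the PAV score. The choice $w(d)=\min\{l,d\}$ gives the $l$-CC score, written $s_l$. Clearly
$$s_{CC}(W)\le s_l(W)\le l\cdot s_{CC}(W).\tag{1}$$

**Definition 1 (Improvement and guarantee [12, 8]).** The CC-improvement of an election $E$ is
$$\mathit{IMP}_{CC}(E)=\frac{\min_{W\in LV(E)}s_{CC}(W)}{\max_{W\in AV(E)}s_{CC}(W)}.$$
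For fixed $k$ and $l$, the *$w$-guarantee* of LV on a class of elections is the infimum over that class of $\min_{W\in LV(E)}s_w(W)/\mathrm{OPT}_w$.

**Definition 2 (Broadcasted election).** Given a linear order $\succ$ on $C$, the election $F_\succ$ is formed as follows. Each voter lists her approved candidates according to $\succ$, then the others according to $\succ$, and votes for the first $l$.

Short approval sets are thus filled as in the experiments of [12]. In a *party-list* profile any two approval sets are equal or disjoint, and the distinct approval sets are the *parties*. The party-list proofs in [12] use $l$ candidates from each party, so we compare with them on full elections.

Our upper bounds share one building block.

**Definition 3 (Ring).** For $p\ge l$, the ring $R(p,y)$ has $p$ candidates arranged in a cycle. For each of the $p$ starting positions, it has $y$ voters who approve exactly the $l$ consecutive candidates beginning there.

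A ring has $py$ voters. Their ballots are forced, and each ring candidate receives $ly$ votes.

## 4 Diversity

### 4.1 CC-improvement

We first extend the numerator in [12, Theorem 1]. A *bloc* is a maximal set of voters casting the same ballot. Let $n_1\ge n_2\ge\cdots$ be the bloc sizes, padded with zeros. In a full broadcasted party-list election, these are the parties' numbers of voters.

**Theorem 1.** *Let $q=\lceil k/l\rceil$ and $\theta=k/l-(q-1)\in(0,1]$. In every full election $E$, every $W\in LV(E)$ satisfies*
$$s_{CC}(W)\ge n_1+\dots+n_{q-1}+\min\{n_q,\ \theta n_{q-1}\},$$
*where $n_0=\infty$. Equality is attainable for all positive $n_1\ge\dots\ge n_q$ divisible by $l$.*

*Proof.* Let $r\le q$ be maximal such that $W$ contains the ballots of the $r$ largest blocs. These blocs are represented. If $r=q$, or if there are no further blocs, we are done.

Otherwise some candidate on the ballot of bloc $r+1$ loses, so every member of $W$ has at least $n_{r+1}$ votes. At least $k-rl\ge1$ members of $W$ lie outside the first $r$ ballots. Their votes come from represented voters outside the first $r$ blocs, each of whom casts $l$ votes. Hence
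$$s_{CC}(W)\ge n_1+\dots+n_r+\max\{1,(k-rl)/l\}\cdot n_{r+1}.$$
For $r=q-1$ the right side is $n_1+\dots+n_q$. For $r\le q-2$ its last term is
$$(q-1-r+\theta)\,n_{r+1}\ge n_{r+1}+\dots+n_{q-1}+\theta n_{q-1}.$$
This proves the bound.

For equality, take $q$ parties with $l$ candidates each and $n_1,\dots,n_q$ voters. If $n_q\le\theta n_{q-1}$, the bound counts all voters and is attained. Otherwise add the ring $R(k-(q-2)l,\ n_{q-1}/l)$. Its blocs have size $n_{q-1}/l\le\theta n_{q-1}<n_q$, so the $q$ largest blocs are unchanged. The ring and the first $q-2$ parties form a winning committee. It represents $n_1+\dots+n_{q-2}+(1+\theta)n_{q-1}$ voters. ∎

When $l$ divides $k$, the bound is $n_1+\dots+n_{k/l}$. Broadcasted party lists are then a worst case among all full elections with the given bloc sizes.

The next lemma describes what can be gained by choosing the order.

**Lemma 2.** *If the first $k$ candidates of $\succ$ form the set $S$, then $s_l(W)\ge s_l(S)$ for every $W\in LV(F_\succ)$. Moreover, every vote for an unapproved candidate goes to $S$.*

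*Proof.* A voter with $a<l$ approvals finds at least $l-a$ unapproved candidates among the first $l$ in $\succ$. So her additional votes go to $S$. Let $\varphi$ be the total number of such votes.

Voter $i$ gives exactly $\min\{l,|A_i\cap S|\}$ votes to approved members of $S$. She gives at most $\min\{l,|A_i\cap W|\}$ votes to approved members of $W$. Therefore
$$s_l(W)+\varphi\ge s_{LV}(W)\ge s_{LV}(S)=s_l(S)+\varphi.\qquad∎$$

To compare LV with AV, we need a measure of how approval sets interlock.

**Definition 4 (Overlap).** A set $X\subseteq C$ is *irredundant* if each member has a supporter who approves no other member. The *overlap* $\Delta(A)$ is the maximum of $|A_i\cap X|$ over all voters $i$ and irredundant sets $X$.

In party-list and laminar profiles, any two sets $N(c)$ are nested or disjoint, so $\Delta=1$. In voter-interval profiles [4], the sets $N(c)$ are intervals of a line of voters. There $\Delta\le2$, because among three intervals with a common point, one lies in the union of the other two.

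**Theorem 3.** *For every frame $F$ on which AV is resolute, one can compute in polynomial time an order $\succ$ with*
$$\mathit{IMP}_{CC}(F_\succ)\ \ge\ \begin{cases}1&\text{if }\Delta(A)\le l,\\ \max\{1/l,\ l/k\}&\text{otherwise.}\end{cases}$$

*Proof.* Let $S$ be the AV committee. We will choose $X\subseteq S$ such that nobody approves more than $l$ members of $X$. We then broadcast $X$, followed by $S\setminus X$, followed by the rest.

Each $c\in X$ gets the votes of all its supporters. By Lemma 2 and resoluteness, every $c'\notin S$ satisfies
$$s_{LV}(c')\le s_{AV}(c')<s_{AV}(c)\le s_{LV}(c).$$
A committee omitting $c$ contains some $c'\notin S$ and is improved by a swap. Thus every $W\in LV(F_\succ)$ contains $X$.

If $\Delta(A)\le l$, delete candidates from $S$ one at a time to obtain an inclusion-minimal $X$ with $N(X)=N(S)$. This set is irredundant, so nobody approves more than $l$ of its members. Hence $s_{CC}(W)\ge s_{CC}(S)$.

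The algorithm need not compute $\Delta$. It uses this $X$ whenever nobody approves more than $l$ of its members. If the test fails, it assigns each voter in $N(S)$ to one approved member of $S$, and lets $X$ be the $l$ members with the most assigned voters. Then $s_{CC}(W)\ge|N(X)|\ge(l/k)\,s_{CC}(S)$. Lemma 2 and (1) also give $s_{CC}(W)\ge s_{CC}(S)/l$. ∎

The second bound is always at least $1/\sqrt k$. The drop from the first bound to the second occurs as soon as the overlap exceeds $l$.

**Theorem 4.** *Let $2\le l<k$ and $\varepsilon>0$. There is a full frame $F$ with overlap $l+1$, on which AV is resolute, such that every order satisfies*
$$\mathit{IMP}_{CC}(F_\succ)\le\varepsilon+\begin{cases}l/k&\text{if }k\le l^2,\\ (l+1)/k&\text{if }l^2<k<l^2+l,\\ 1/l&\text{if }k\ge l^2+l.\end{cases}$$

We describe the construction for a general graph, since Section 6 uses it again. Let $G$ have vertex set $V$ and at least one edge, where $|V|\ge k>l\ge2$. Write $\alpha(G)$ for its independence number. The vertices are candidates, and the frame $F(G,p,y)$ has three parts.

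1. For each $(l+1)$-subset of $V$ containing an edge, one *linking voter* approves exactly that subset. Let $\lambda$ be the number of linking voters, and $\delta_v$ the number who approve $v$. Then $1\le\delta_v\le\lambda$. We require $y>\lambda$ and put $t=ly$.
2. Each $v\in V$ has a set $D_v$ of $l-1$ new candidates, another new candidate $z_v$, and $t$ new voters. Of these voters, $t+1-\delta_v$ approve $D_v\cup\{v\}$ and $\delta_v-1$ approve $D_v\cup\{z_v\}$.
3. There is a separate ring $R(p,y)$.

Only linking voters have a choice of ballot. Each vertex has $t+1$ supporters. Each candidate in the ring or in a set $D_v$ has exactly $t$ supporters and receives $t$ votes. Each $z_v$ has fewer. Given an order, let $T$ be the set of vertices that receive $t+1$ votes. We use three facts.

- **(F1)** $l\le|T|\le\max\{l,\alpha(G)\}$. The first $l$ vertices in the order receive the votes of all their supporters. If $|T|>l$ and $T$ contained an edge, some linking voter would have to vote for $l+1$ members of $T$.
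- **(F2)** If $|T|\le k$, then $T$ together with any $k-|T|$ candidates from the ring and the sets $D_v$ is an LV committee. Indeed, no candidate outside $T$ has more than $t$ votes.
- **(F3)** Any $k$ vertices represent at least $k(t-\lambda)$ voters, counting those of part 2 alone.

*Proof of Theorem 4.* Let $G$ be the complete graph on $k$ vertices and $p=\max\{l,k-l^2\}$. The set $V$ is irredundant and nobody approves more than $l+1$ candidates, so the overlap is $l+1$. The unique AV committee is $V$, and by (F3) it represents at least $k(t-\lambda)$ voters. By (F1), every order has $|T|=l$.

If $k\le l^2$, complete $T$ using the $l(l-1)$ candidates in $\bigcup_{v\in T}D_v$. By (F2) this is an LV committee. It represents at most $lt+\lambda$ voters.

If $k>l^2$, use all those candidates and $k-l^2$ ring candidates. This LV committee represents at most $lt+\lambda+pt/l$ voters.

As $y\to\infty$, the two resulting bounds on $\mathit{IMP}_{CC}$ tend to $l/k$ and $(l+p/l)/k$. These are the stated values. ∎

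### 4.2 CC-guarantee

We now compare LV with the most diverse committee.

**Theorem 5.** *Every frame has an order $\succ$ such that $s_{CC}(W)\ge\mathrm{OPT}_{CC}/l$ for all $W\in LV(F_\succ)$. For all $l\le k$, the factor $1/l$ is best possible, even if ballots may be assigned to voters individually.*

*Proof.* Put a CC-optimal committee $S$ first. Lemma 2 and (1) give
$$l\cdot s_{CC}(W)\ge s_l(W)\ge s_l(S)\ge\mathrm{OPT}_{CC}.$$

For the upper bound, take the ring $R(k,y+1)$ and $k$ parties, each with $l$ candidates and $ly$ voters. All ballots are forced, and the ring is the unique winner. It represents $k(y+1)$ voters, while a committee with one candidate from each party represents $kly$. Let $y\to\infty$. ∎

The party-list value $\lceil k/l\rceil/k$ of [12, Theorem 5] equals $1/l$ when $l$ divides $k$, and otherwise exceeds it by less than $1/k$. Once the order can be chosen, party structure contributes only this rounding term.

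## 5 Proportionality

Putting an $l$-CC winner first treats all Thiele scores at once.

**Theorem 6.** *Every frame has an order $\succ$ such that, for every Thiele function $w$ and every $W\in LV(F_\succ)$,*
$$s_w(W)\ge\frac{w(l)}{\max\{l,w(k)\}}\cdot\mathrm{OPT}_w.$$
*For every $w$ and all $l\le k$, no choice of orders guarantees a larger factor.*

*Proof.* Put a committee maximizing $s_l$ first. By Lemma 2, $W$ also maximizes $s_l$. For $0\le d\le k$, concavity and monotonicity give
$$\frac{w(l)}{l}\min\{l,d\}\le w(d)\le\frac{\max\{l,w(k)\}}{l}\min\{l,d\}.$$
So every committee $O$ satisfies
$$s_w(W)\ge\frac{w(l)}l\,s_l(W)\ge\frac{w(l)}l\,s_l(O)\ge\frac{w(l)}{\max\{l,w(k)\}}\,s_w(O).$$

In the frame from Theorem 5, the winner has score $k(y+1)w(l)$ and $\mathrm{OPT}_w\ge kly$. This rules out factors above $w(l)/l$.

Next take one party with $k$ candidates and $x$ voters, and $k$ parties with $l$ candidates and one voter each. Under any order, only $l$ candidates of the first party receive votes, while at least $k$ other candidates do. Every winner therefore has score at most $xw(l)+k$, whereas $\mathrm{OPT}_w\ge xw(k)$. Letting $x\to\infty$ rules out factors above $w(l)/w(k)$. ∎

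The party-list guarantee can also be computed exactly. The CC case of the next theorem is [12, Theorem 5].

**Theorem 7.** *Write $k=al+b$ with $0\le b<l$. For every Thiele function $w$, the $w$-guarantee of LV on full broadcasted party-list elections is*
$$\rho=\min\left\{\frac{w(l)}{w(k)},\ \frac{a\,w(l)+w(b)}{k}\right\}.$$

*Proof.* Let the parties $P_1,\dots,P_g$ have $n_1\ge\dots\ge n_g$ voters, and set $n_{g+1}=0$. With $u_j(W)=\sum_{h\le j}w(|W\cap P_h|)$, we have
$$s_w(W)=\sum_{j=1}^g(n_j-n_{j+1})\,u_j(W).$$
Let $W$ be an LV committee and $O$ any committee. It suffices to show $u_j(W)\ge\rho\,u_j(O)$ whenever $n_j>n_{j+1}$. For such $j$, the $jl$ candidates voted for by the first $j$ parties have strictly more votes than all others.

If $jl\le k$, all of them are elected. Then $u_j(W)\ge jw(l)$ and $u_j(O)\le jw(k)$.

If $jl>k$, all $k$ seats go to them, with at most $l$ per party. By concavity, $u_j(W)$ is smallest when $a$ parties get $l$ seats and one gets $b$. Thus $u_j(W)\ge aw(l)+w(b)$, while $u_j(O)\le k$.

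The first term of $\rho$ is approached by the last frame in the proof of Theorem 6. For the second, take $k$ parties with $l$ candidates and one voter each. All committees tie, one has score $aw(l)+w(b)$, and the optimum is $k$. ∎

**Corollary 8.** *With the best order, the PAV-guarantee of LV over all profiles is $H_l/\max\{l,H_k\}$. On full broadcasted party-list elections it is*
$$\min\left\{\frac{H_l}{H_k},\ \frac{\lfloor k/l\rfloor H_l+H_{k\bmod l}}{k}\right\}.$$

The first expression increases for $l\le H_k$ and decreases for $l\ge H_k$. The best ballot size for this guarantee is therefore $\lfloor H_k\rfloor$ or $\lceil H_k\rceil$, which yields $(1+o(1))\ln\ln k/\ln k$. By comparison, AV can be held arbitrarily close to $H_k/k$ by $k$ almost equally popular parties with $k$ candidates each.

## 6 Computing broadcasting orders

The order in Theorem 5 starts with a committee that is NP-hard to find. Very little is lost by insisting on polynomial time. Define
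$$\mathrm{val}(\succ)=\min_{W\in LV(F_\succ)}s_{CC}(W),\qquad \gamma_l=\mathbb E\min\{l,Z\},$$
where $Z$ is Poisson with mean 1. Then
$$1-\gamma_l=\mathbb E\max\{Z-l,0\}\le\mathbb E\binom{Z}{l+1}=\frac1{(l+1)!}.$$

**Theorem 9.** *For every frame, an order with $\mathrm{val}(\succ)\ge(\gamma_l/l)\,\mathrm{OPT}_{CC}$ can be computed in polynomial time.*

*Proof.* By linear programming, maximize $\sum_i\min\{1,\mu_i\}$ over $x\in[0,1]^C$ with $\sum_cx_c=k$, where $\mu_i=\sum_{c\in A_i}x_c$. The maximum is at least $\mathrm{OPT}_{CC}$.

Let $X_c$ be independent Bernoulli variables with means $x_c$. Pipage rounding (see [3, Section 2]) finds in polynomial time a committee $S$ with
$$s_l(S)\ge\sum_i\mathbb E\min\Big\{l,\sum_{c\in A_i}X_c\Big\}.$$

A concave function $h$ on the nonnegative integers satisfies $h(j)\le h(0)+j(h(1)-h(0))$, with equality at $j=0,1$. So replacing one $X_c$ by an independent Poisson variable of the same mean cannot increase these expectations. After replacing them all, voter $i$ contributes $\psi(\mu_i)$, where $\psi(\mu)=\mathbb E\min\{l,\mathrm{Poi}(\mu)\}$.

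We have $\psi(0)=0$, and $\psi'(\mu)=\Pr[\mathrm{Poi}(\mu)<l]$ is positive and decreasing. Hence $\psi(\mu)\ge\gamma_l\min\{1,\mu\}$, and so $s_l(S)\ge\gamma_l\,\mathrm{OPT}_{CC}$. Put $S$ first and apply Lemma 2 and (1). ∎

On many frames the best order does much better than $\mathrm{OPT}_{CC}/l$. No efficient algorithm can reliably exploit this.

**Theorem 10.** *Fix $l\ge2$ and $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for every full frame with limit $l$, an order whose value is at least $1/l+\varepsilon$ times that of the best order.*

*Proof.* For every fixed $\eta\in(0,1)$, it is NP-hard to distinguish pairs $(G,k)$ with $\alpha(G)\ge k$ from those with $\alpha(G)\le\eta k$ [6, 13]. Choose $\eta$ so that
$$2\eta+1/l<(1/l+\varepsilon)(1-\eta).$$
We may assume that $G$ has an edge and that $l/\eta\le k\le|V|$, since the other instances can be solved in polynomial time. Build $F(G,k,y)$ with $y=\lceil\lambda/\eta\rceil$. This frame has polynomial size because $\lambda\le|V|^{l+1}$, and it satisfies $\lambda\le\eta t$.

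Consider any order with $|T|\le\eta k$. Completing $T$ with ring candidates and using (F2) gives
$$\mathrm{val}(\succ)\le\eta k(t+1)+kt/l\le(2\eta+1/l)\,kt.\tag{2}$$

Suppose $\alpha(G)\ge k$, and put an independent set $I$ of size $k$ first. A linking voter's approval set contains an edge, so she approves at most $l$ members of $I$. Thus $I\subseteq T$, and every LV committee consists of vertices. By (F3), this order has value at least $(1-\eta)kt$. By (2) and the choice of $\eta$, the algorithm must return an order with $|T|>\eta k$.

If instead $\alpha(G)\le\eta k$, then (F1) gives $|T|\le\eta k$ for every order. Counting $T$ distinguishes the two cases. ∎

So the best polynomial-time approximation ratio lies between $0.448$ and $1/2$ for $l=2$, and between $0.325$ and $1/3$ for $l=3$, unless $\mathrm P=\mathrm{NP}$. For $l=1$ the best order has value $\mathrm{OPT}_{CC}$, so $\gamma_1=1-1/e$ is optimal by Feige's hardness result for maximum coverage [5].

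## 7 Stable elections

The orders above are chosen by someone who knows the profile. We finally replace this coordinator by a condition on the voters' incentives.

**Definition 5 (Stability).** A full election $E$ is *stable* if, for all $W\in LV(E)$ and $c\in C$,
$$|N(c)\setminus N(W)|\le\min_{c'\in W}s_{LV}(c').$$

Suppose this fails for $W$ and $c$. The unrepresented supporters of $c$ vote only for candidates outside $W$, and they can all put $c$ on their ballots. Then $c$ overtakes the weakest member of $W$ and belongs to every winning committee. Stability only excludes this kind of joint deviation.

The *greedy order* repeatedly appends a candidate with the most supporters who approve no earlier candidate. It depends on neither $k$ nor $l$.

**Theorem 11.** *The CC-guarantee of LV on stable elections is exactly $1/(l+1)$. This class contains all full broadcasted party-list elections. It also contains $F_\succ$ for every full frame $F$ and its greedy order $\succ$.*

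*Proof.* Let $W$ win a stable election, and let $\tau$ be its lowest vote count. Fullness gives $k\tau\le s_{LV}(W)\le l\cdot s_{CC}(W)$. Each member of an optimal committee has at most $\tau$ supporters outside $N(W)$. Hence
$$\mathrm{OPT}_{CC}\le s_{CC}(W)+k\tau\le(l+1)\,s_{CC}(W).$$

For tightness, take the election from Theorem 5. Let the ring voters with starting position $j$ also approve one fixed candidate of party $j$, and keep all ballots. The ring still wins alone. No candidate has more than $ly$ unrepresented supporters, so the election is stable. The $k$ fixed candidates represent all $k(y+1)+kly$ voters, and the ratio tends to $1/(l+1)$.

In a full broadcasted party-list election, an unrepresented party has a losing candidate who received the votes of all its voters. It therefore has at most $\tau$ voters, which gives stability.

For the greedy order, we may assume $W\ne C$. Let $d$ be the first candidate outside $W$, and let $B\subseteq W$ be the set of its predecessors. Every voter in $N(d)\setminus N(B)$ votes for $d$. So for every candidate $c$,
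$$|N(c)\setminus N(W)|\le|N(c)\setminus N(B)|\le|N(d)\setminus N(B)|\le s_{LV}(d)\le\tau.\qquad∎$$

## 8 Conclusions

The diversity guarantee of LV depends mainly on how ballots are coordinated. It is $0$ for arbitrary ballots [12], $1/(l+1)$ for stable elections, and $1/l$ under the best broadcasting order. Party lists raise it only to $\lceil k/l\rceil/k$. The structure of the profile matters more for the comparison with a resolute AV, where the threshold is overlap $l$.

Two gaps remain. For $l^2<k<l^2+l$, we locate the worst-case CC-improvement under the best order only between $1/l$ and $(l+1)/k$. For $l\ge2$, we do not know whether the factor $1/l$ itself can be reached in polynomial time.
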